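# Forecasting cross-validated prediction error before the studies accumulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixture model of Chang and Geman, the error rates of randomized cross-validation (RCV) and cross-study validation (CSV) approach the optimal rate for the population as studies are added. They asked whether that rate can be estimated from the two curves observed so far, whether an interval can be given for it, and how many studies are enough. We answer these questions with no assumption on the study densities. The curves alone do not determine the optimal rate and have no forecasting power in the worst case. The studies themselves reach much further. From $m$ studies, the RCV error for $n\ge m$ studies can be forecast with minimax error $m^{-m/(2n)}$, up to a factor polynomial in $1+(m\log m)/n$. Uniformly consistent forecasts therefore exist exactly when $n=o(m\log m)$. Over the same range, and up to an unavoidable term for near-ties, we forecast the CSV error and bracket the optimal rate as tightly as the two curves will after $n$ studies. If the gap between the curves and the near-tie term are at most $\varepsilon$ after $N$ studies, then of order $N\log(1/\varepsilon)/\log N$ studies are necessary and sufficient to find the optimal rate within $2\varepsilon$.

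Key words: Cross-study validation, Bayes error, learning curve, extrapolation, minimax rate.

## 1 Introduction

Consider a two-class prediction problem for which data come from $m$ studies, each with its own class proportions and class densities. One may pool the studies and cross-validate on the pooled data (RCV), or hold out one study at a time (CSV). In genomic applications the second estimate is often much worse than the first; see Bernau et al (2014) and Trippa et al (2015) for cross-study validation in that field. An investigator who sees such a discrepancy must decide whether to collect more studies. The decision depends on what the two error rates will be once those studies are in, and on where they will finally meet.

Chang and Geman (2015) model the studies as independent draws from a population, each large enough for its densities to be known. They prove that $e_{CSV}(m)\ge e_{RCV}(m)$, that the mean of $e_{RCV}(m)$ is nondecreasing, and that both rates tend to the Bayes rate $e_{opt}$ of the population. They close by asking whether $e_{opt}$ can be estimated from the history of the two curves, whether it admits an interval estimate, and how to quantify the advice that one has enough studies when the curves converge.

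A common way to look ahead is to fit a power law to the observed part of a learning curve [Mukherjee et al (2003)]. Extrapolation without a model is best understood for counts of categories. Good and Toulmin (1956) predicted the number of new species in a future sample, and Orlitsky, Suresh and Wu (2016) showed that $m$ observations allow prediction to a total sample size $n$ of order $m\log m$. Polyanskiy and Wu (2019) found the rate $m^{-\min(m/n,1/2)}$, up to logarithms, for fixed $n/m$. Eriksson (2026) sharpened the upper bound, let $n/m$ grow, and allowed each observation to be a set of bounded size. For the Bayes error and the $L_1$ distance on a finite alphabet, an optimal estimator with $m$ observations performs like the plug-in estimator with $m\log m$ [Jiao, Han and Weissman (2018), Jiao et al (2017)]. Hao and Orlitsky (2020) proved a comparison of this kind for every discrete distribution.

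Those methods use the fact that the data about one category form a count, whose law has one unknown parameter. In the study model the data at a feature value are real numbers of either sign. Their law is arbitrary, they may cancel on many scales, and they are arbitrarily dependent across feature values. It is not evident that even the error for $2m$ studies can be forecast. We establish the following.

1. *The minimax error in forecasting the mean of $e_{RCV}(n)$ from $m$ studies is $e^{-L}$, where $L=m\log m/(2n)$, up to powers of $1+L$. This holds uniformly in $n\ge m$.*

2. *For $n=o(m\log m)$, the $m$ studies give a distribution-free confidence interval for $e_{opt}$ whose length is at most the gap between the curves at $n$, plus a near-tie term, plus $o(1)$. They also give an interval for the future CSV error.*

3. *If the gap and the near-tie term are at most $\varepsilon$ at $N$ studies, the number of studies needed to estimate $e_{opt}$ within $2\varepsilon$ is of order $N\log(1/\varepsilon)/\log N$.* Thus the limit can be known long before the curves converge.

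4. *None of this is possible from the history of the curves.*

The main new device is a holomorphic deformation of the characteristic function. At one value of its parameter it gives the future error rate, and along a vertical line it can be estimated by products of factors of modulus one.

The model is set out in §2 and the theorems are stated in §3. Two examples follow in §4, a discussion in §5, and the proofs in §6.

## 2 Mathematical Formulation

We use the model and notation of Chang and Geman (2015):

$$\begin{aligned}
Z&:\ \text{a random study, with independent copies } Z_1,Z_2,\dots,\\
p_z(k)&:\ \text{the probability of class } k\in\{1,2\} \text{ in study } z,\\
f_z(x|k)&:\ \text{the density on } \mathbf R^d \text{ of class } k \text{ in study } z.
\end{aligned}$$

A *population* is any jointly measurable choice of these objects. The dimension is arbitrary; our lower bounds use at most two coordinates. A *statistic of $m$ studies* is a function of the class probabilities and densities of $Z_1,\dots,Z_m$. We write $\|\cdot\|$ for the $L^1$ norm, and $c,C$ for positive absolute constants that may change from line to line.

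Put
$$h_z=p_z(1)f_z(\cdot|1)-p_z(2)f_z(\cdot|2),\qquad \mu=\mathbb E h_Z,\qquad S_n=\sum_{j=1}^n h_{Z_j},\qquad A_n=S_n/n .$$
Then $\|h_z\|\le1$. Conversely, every $h$ with $\|h\|\le 1$ comes from a study: fix a density $q$ and give the two classes the joint densities $h^\pm+\frac12(1-\|h\|)q$. We use this convention when specifying a study by $h$ alone.

A rule $s:\mathbf R^d\to\{\pm1\}$, where $+1$ stands for class 1, has error $\frac12-\frac12\int s\,h_z$ on study $z$. With $\operatorname{sgn}0=-1$, the three error rates are therefore
$$e_{opt}=\frac{1-\|\mu\|}2,\qquad e_{RCV}(n)=\frac{1-\|A_n\|}2,\qquad e_{CSV}(n)=\frac12-\frac1{2n}\sum_{j=1}^n\int h_{Z_j}\operatorname{sgn}(S_n-h_{Z_j}).$$
A bar denotes the mean over the choice of studies. By independence,
$$\bar e_{CSV}(n+1)=\frac12-\frac12\,\mathbb E\int\mu\operatorname{sgn}A_n. \tag{2.1}$$
This is the expected error, on a new study, of the classifier trained on $n$ studies. Jensen's inequality and (2.1) give
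$$\bar e_{RCV}(n)\le e_{opt}\le\bar e_{CSV}(n+1). \tag{2.2}$$
These are the usual two bounds of sample average approximation [Mak, Morton and Wood (1999)]. Their difference is the *gap*
$$\Delta(n)=\bar e_{CSV}(n+1)-\bar e_{RCV}(n)=\frac12\,\mathbb E\int(A_n-\mu)\operatorname{sgn}A_n. \tag{2.3}$$

The classifier depends only on the sign of $A_n$, however small $|A_n|$ may be. To measure how much rests on such faint evidence, let $A_n'$ be an independent copy of $A_n$ and define, for $0<\gamma\le1$, the *near-tie mass*
$$\tau_\gamma(n)=\mathbb E\int\big(|A_n'|-|A_n|/\gamma\big)_+ .$$
A point contributes only when the evidence there from one batch of $n$ studies is less than $\gamma$ times that from another. We have
$$\Delta(n)\le\tfrac12\mathbb E\|A_n-\mu\|,\qquad \tau_\gamma(n)\le2\,\mathbb E\|A_n-\mu\|, \tag{2.4}$$
so both tend to zero in every population.

Finally, for integers $n\ge m\ge2$, let
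$$L=L(m,n)=\frac{m\log m}{2n},\qquad r(m,n)=(1+L)^2e^{-L}.$$
Note that $e^{-L}=m^{-m/(2n)}\ge m^{-1/2}$.

## 3 Results

We begin with the RCV curve. Define
$$\mathcal R(m,n)=\inf_T\ \sup\ \mathbb E\,|T-\bar e_{RCV}(n)|,$$
where the infimum is over statistics of $m$ studies and the supremum is over all populations.

**Theorem 1.** *For all $n\ge m\ge2$,*
$$c\,(1+L)^{-9/2}e^{-L}\ \le\ \mathcal R(m,n)\ \le\ C\,(1+L)^2e^{-L}.$$
*The upper bound is attained, in root mean square, by an explicit statistic. In particular, $\mathcal R(m,n)\to0$ if and only if $n=o(m\log m)$.*

For example, the error rate after doubling the number of studies can be forecast to within $m^{-1/4}$, up to logarithms, and no better. If $\varepsilon\to0$ with $\varepsilon\ge m^{-1/3}$, then accuracy $\varepsilon$ is attainable as far as
$$n=(1+o(1))\,\frac{m\log m}{2\log(1/\varepsilon)}$$
and no further. The upper bound also holds for predicting the realized value $e_{RCV}(n)$, whose standard deviation is at most $n^{-1/2}$ by the Efron–Stein inequality.

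The upper bound gives an improvement even for categorical data. Take $h_Z=(\delta_Z-q)/2$ for a known discrete distribution $q$, and $n=\varepsilon^2m\log m\ge m$ with $\varepsilon\le1$. Theorem 2 of Hao and Orlitsky (2020) matches the error of the plug-in $L_1$ distance at sample size $n$ up to a slack of $O(\varepsilon)$ when the support is unrestricted. Here the slack is $O(\varepsilon^{-4}e^{-1/(2\varepsilon^2)})$.

Next we turn to the CSV curve and to the interval estimate that Chang and Geman asked for.

**Theorem 2.** *Let $n\ge m\ge2$, $0<\gamma\le1$ and $0<\alpha<1$. There are intervals $I_{CSV}$ and $I_{opt}$, computed from $m$ studies, such that in every population, with probability at least $1-\alpha$,*
$$\bar e_{CSV}(n+1)\in I_{CSV},\qquad |I_{CSV}|\le\tau_\gamma(n)+\frac{C\,r(m,2n)}{\gamma\sqrt\alpha},$$
$$e_{opt}\in I_{opt},\qquad |I_{opt}|\le\Delta(n)+\tau_\gamma(n)+\frac{C\,r(m,2n)}{\gamma\sqrt\alpha}.$$

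If $n=o(m\log m)$, we may take $\gamma=r(m,2n)^{1/2}$ for large $m$, so that both $\gamma$ and the last term tend to zero. The construction requires no knowledge of $\Delta$ or $\tau_\gamma$. Example 2 shows that the near-tie term cannot be deleted from either bound.

We can now say how many studies are enough.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds whenever $N^{-c_0}\le\varepsilon\le c_0$. Consider two tasks, each to be accomplished with probability at least $0.95$:*

*(a) estimate $\bar e_{CSV}(N+1)$ within $\varepsilon$, in every population with $\tau_\varepsilon(N)\le\varepsilon$;*

*(b) estimate $e_{opt}$ within $2\varepsilon$, in every population with $\tau_\varepsilon(N)\le\varepsilon$ and $\Delta(N)\le\varepsilon$.*

*For each task, the least number of studies that suffices lies between*
$$c\,\frac{N\log(1/\varepsilon)}{\log N}\qquad\text{and}\qquad C\,\frac{N\log(1/\varepsilon)}{\log N}.$$

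These procedures use the densities of the individual studies. The last theorem shows that the validation errors are not an adequate summary. By the *history* we mean the numbers $e_{RCV}(k)$ for $1\le k\le m$ and $e_{CSV}(k)$ for $2\le k\le m$.

**Theorem 4.** *Let $m\ge2$.*

*(i) For every $\delta>0$ there is a family of populations, with a common study variable, whose histories coincide for every realization of $Z_1,\dots,Z_m$, and in which $e_{opt}$ takes every value in $[\delta,\frac12]$.*

*(ii) For $m\le n\le2m$, every function $T$ of the history satisfies*
$$\sup\ \mathbb E|T-\bar e_{RCV}(n)|\ge\frac{n-m}{16\,e\,m}.$$

*(iii) If $\varepsilon<1/32$ and $m\le\varepsilon^2N/2$, no function of the history accomplishes task (b).*

Simply reporting $e_{RCV}(m)$ has mean error at most $(n-m)/n+m^{-1/2}$. So by (ii), for $m+\sqrt m\le n\le 2m$, no method of curve fitting improves on that by more than a constant factor in the worst case. By (iii), for fixed small $\varepsilon$ the history needs at least of order $N$ studies, where the full data need only of order $N/\log N$.

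The forecasting range does not depend on having two classes or on the zero-one loss. Suppose there are $J$ classes and let $H$ be a continuous function on the probability simplex. Examples are $H(s)=1-\max_k s_k$, the entropy, and the Gini index, which correspond to zero-one, logarithmic and Brier loss. Let $e^H_{RCV}(n)$ be the average of $H$, applied to the posterior class probabilities, in the uniform mixture of $n$ studies.

**Corollary.** *Fix $J$ and $H$. If $m\le n=o(m\log m)$, then $\bar e^H_{RCV}(n)$ can be estimated from $m$ studies with mean error tending to zero uniformly over populations.*

## 4 Worked Examples

**Example 1.** Divide the unit square into vertical strips $E_1,\dots,E_K$ of equal width, and let $g$ be a density on $[0,1]$. In study $z\in\{1,\dots,K\}$ the classes are equally likely. Class 1 is uniform on the square, and class 2 has density $Kg(x_2)\mathbf 1_{E_z}(x)$. One may think of $x_1$ as marking a disease subtype and of $x_2$ as a marker shared by all subtypes.

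If study $z$ occurs $\nu_z$ times among the first $n$, then
$$A_n(x)=\tfrac12\big(1-Kg(x_2)\nu_z/n\big),\qquad x\in E_z. \tag{4.1}$$
As long as $n\le K\inf g$, the classifier predicts class 2 on exactly the strips already seen, and ignores $x_2$.

Let $Z$ be uniform and $K=2m$. Compare $g_0\equiv1$ with the density $g_1$ equal to $\frac12$ on $[0,\frac12]$ and $\frac32$ on $(\frac12,1]$. The limits as $m\to\infty$ are:

| | $\bar e_{RCV}(m)$ | $\bar e_{CSV}(m)$ | $\bar e_{RCV}(2m)$ | $e_{opt}$ |
|---|---|---|---|---|
| $g_0$ | $\frac12(1-e^{-1/2})$ | $\frac12$ | $\frac12-\frac1{2e}\approx0.316$ | $\frac12$ |
| $g_1$ | $\frac12(1-e^{-1/2})$ | $\frac12$ | $\frac12-\frac5{8e}\approx0.270$ | $\frac38$ |

The shared marker is visible in every study, but it affects neither curve during the first $m$ studies.

**Example 2.** Let $n/m\to\infty$, $K=m^2n$ and $p=(mn)^{-1/2}$. In population $P$, a study is $h=\pm\mathbf 1_{[i,i+1)}$, with a fair sign and $i$ uniform on $\{1,\dots,K\}$. Here $\mu=0$, so $e_{opt}=\bar e_{CSV}(n+1)=\frac12$.

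For $y\in\{\pm1\}^K$, define a population $P_y$ as follows. With probability $1-p$ the study is $y_i\mathbf 1_{[i,i+1)}$ with $i$ uniform. With probability $p$ it is the comprehensive study $K^{-1}\sum_iy_i\mathbf 1_{[i,i+1)}$. Now $e_{opt}=\bar e_{RCV}(n)=0$. One comprehensive study makes the classifier perfect, so
$$\Delta(n)=\bar e_{CSV}(n+1)\le(1-p)^n\to0 .$$

If $y$ is drawn uniformly, the law of $m$ studies is within total variation distance $mp+m^2/K=o(1)$ of their law under $P$. Take any interval for $e_{opt}$, or for $\bar e_{CSV}(n+1)$, with coverage $1-\alpha$ in all populations. Under some $P_y$ it must contain both $\frac12$ and the true value with probability at least $1-2\alpha-o(1)$. Its length is then at least $\frac12-o(1)$. Hence both bounds of Theorem 2 would be false without $\tau_\gamma(n)$, however slowly $n/m$ grows.

## 5 Discussion

The advice to wait until the curves converge addresses two needs at once: obtaining a nearly optimal classifier, and knowing how accurate that classifier will be. Theorem 3 shows that the second is met earlier, by a logarithmic factor and in general by no more. Theorem 4 shows that the saving is lost if one keeps only the validation errors.

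Although we have followed the large sample formulation, the upper bounds also cover finite studies when the features are discrete or binned in advance. Suppose that the pairs (study, sample size) are i.i.d. and that subjects are sampled independently within each study. Regard the empirical distribution of each study as the study. The resulting functions $h$ are i.i.d., have norm at most one, and have the same mean $\mu$. Then $\bar e_{CSV}(n+1)$ is the expected error of the plug-in rule fitted to $n$ finite studies, $\bar e_{RCV}(n)$ is its expected resubstitution error, and $I_{opt}$ covers the Bayes rate for those features.

We have not optimized the constants, and we make no claim about numerical performance with a small number of studies. The correct power of $1+L$ in Theorem 1 remains open. So does the use of the method for classifiers that are not pointwise functions of the pooled densities.

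## 6 Proofs

The upper bounds rest on the following statement, which does not mention classification.

**Proposition.** *Let $h_1,h_2,\dots$ be i.i.d., jointly measurable random functions on a $\sigma$-finite measure space, with $\|h_j\|\le1$, and let $S_n=h_1+\dots+h_n$. For $n\ge m\ge2$ there is a function $T_{m,n}$ of $h_1,\dots,h_m$, not depending on their law, such that*
$$\Big(\mathbb E\big(T_{m,n}-\mathbb E\|S_n\|/n\big)^2\Big)^{1/2}\le C\,r(m,n).$$

The starting point is the classical formula
$$|s|=\frac2\pi\int_0^\infty(1-\cos\theta s)\,\frac{d\theta}{\theta^2}. \tag{6.1}$$
It reduces the problem to estimating the characteristic function of $S_n(x)$. With a Poisson number of observations and extrapolation ratio $t$, the Good–Toulmin weighting gives the unbiased estimator $\prod_j\big(1-t(1-e^{i\theta h_j(x)})\big)$. For $t>1$ this can be exponentially large. We replace $1-e^{i\varphi}$ by
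$$\psi_\zeta(\varphi)=\frac2{\zeta+i\cot(\varphi/2)},\qquad \operatorname{Re}\zeta>0,$$
with $\psi_\zeta(\varphi)=0$ for $\varphi\in2\pi\mathbf Z$. Write $B=B(\zeta)=1+|\zeta-1|/\operatorname{Re}\zeta$.

**Lemma.** *For real $\varphi$ and $\operatorname{Re}\zeta>0$:*

1. *$\psi_1(\varphi)=1-e^{i\varphi}$;*
2. *$\operatorname{Re}\psi_\zeta(\varphi)\ge0$, and $|1-t\psi_\zeta(\varphi)|=1$ when $\operatorname{Re}\zeta=t$;*
3. *$|\psi_\zeta(\varphi)|\le2B|\sin(\varphi/2)|$;*
4. *$|\psi_\zeta(\varphi)+\psi_\zeta(-\varphi)|\le4B(1+|\zeta|)\sin^2(\varphi/2)$.*

**Proof of the Lemma.** We may assume $\varphi\notin2\pi\mathbf Z$. Put $w=\cot(\varphi/2)$, so that $|1\pm iw|=1/|\sin(\varphi/2)|$. Part 1 is the identity $2/(1+iw)=2\sin^2(\varphi/2)-i\sin\varphi$. Part 2 follows from $\operatorname{Re}(\zeta+iw)>0$ and
$$1-t\psi_\zeta(\varphi)=\frac{\zeta-2t+iw}{\zeta+iw}.$$
Part 3 follows from $|1\pm iw|\le|\zeta\pm iw|+|\zeta-1|\le B|\zeta\pm iw|$.

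The sum in part 4 equals $4\zeta/\big((\zeta+iw)(\zeta-iw)\big)$. By the parallelogram law, one factor of the denominator has modulus at least $(|\zeta|^2+w^2)^{1/2}\ge\min(1,|\zeta|)\,|1+iw|$. The other has modulus at least $|1+iw|/B$. □

**Proof of the Proposition.**

*Step 1: a holomorphic function whose value at 1 is the target.* Let
$$\Psi_\pm=n\,\mathbb E\,\psi_\zeta(\pm\theta h_1(x)),\qquad 
\Phi(\zeta)=\frac2{\pi n}\int\!\!\int_0^\infty\Big(1-\frac{e^{-\Psi_+}+e^{-\Psi_-}}2\Big)\frac{d\theta}{\theta^2}\,dx .$$
Put $\rho(x)=\mathbb E|h_1(x)|$, so that $\int\rho\le1$. By the Lemma, $\operatorname{Re}\Psi_\pm\ge0$ and $|\Psi_\pm|\le nB\theta\rho$. For $\operatorname{Re}\Psi\ge0$ we have $|e^{-\Psi}|\le1$ and $|1-e^{-\Psi}-\Psi|\le|\Psi|^2/2$. Hence the expression in parentheses has modulus at most
$$2nB(1+|\zeta|)\,\mathbb E\sin^2\big(\theta h_1(x)/2\big)+\min\big\{2,\ (nB\theta\rho)^2/2\big\}.$$
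The integrals of these two terms against $\theta^{-2}d\theta$ are $\frac\pi2nB(1+|\zeta|)\rho$, by (6.1), and $2nB\rho$. Therefore
$$|\Phi(\zeta)|\le3B(1+|\zeta|). \tag{6.2}$$
The integrand is holomorphic in $\zeta$, and the same estimate supplies an integrable majorant on each compact subset of $\{\operatorname{Re}\zeta>0\}$. So $\Phi$ is holomorphic on this half-plane.

Let $\nu$ be an independent Poisson variable with mean $n$. At $\zeta=1$ we have $e^{-\Psi_\pm}=\mathbb Ee^{\pm i\theta S_\nu(x)}$, so $\Phi(1)=\mathbb E\|S_\nu\|/n$ by (6.1). It follows that
$$\big|\Phi(1)-\mathbb E\|S_n\|/n\big|\le\mathbb E|\nu-n|/n\le n^{-1/2}\le e^{-L}. \tag{6.3}$$

*Step 2: unbiased estimation on a vertical line.* Set
$$\sigma=\frac1{2+L},\qquad m'=(1-\sigma)m,\qquad t=\frac n{m'}\ge1+\sigma .$$
For $\operatorname{Re}\zeta=t$ and $\ell\ge0$, define
$$\Pi_\ell^\pm=\prod_{j=1}^\ell\big(1-t\psi_\zeta(\pm\theta h_j(x))\big),\qquad 
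U_\ell(\zeta)=\frac2{\pi n}\int\!\!\int_0^\infty\Big(1-\frac{\Pi_\ell^++\Pi_\ell^-}2\Big)\frac{d\theta}{\theta^2}\,dx .$$

We bound the effect of adding one observation. Write $y=h_{\ell+1}(x)$ and $W=\sum_{j\le\ell}|h_j(x)|$. Passing from $\ell$ to $\ell+1$ changes the expression in parentheses by
$$\frac t2\,\Pi_\ell^-\big(\psi_\zeta(\theta y)+\psi_\zeta(-\theta y)\big)+\frac t2\big(\Pi_\ell^+-\Pi_\ell^-\big)\psi_\zeta(\theta y). \tag{6.4}$$
All factors of $\Pi^\pm_\ell$ have modulus one, so $|\Pi_\ell^\pm-1|\le tB\theta W$. Since $tB\ge1$, this gives $|\Pi_\ell^+-\Pi_\ell^-|\le2tB\min(1,\theta W)$. Also $tB=t+|\zeta-1|\le2|\zeta|$ and $1+|\zeta|\le2|\zeta|$. By the Lemma, (6.4) has modulus at most
$$8|\zeta|^2\big[\sin^2(\theta y/2)+\min(1,\theta W)\min(1,\theta|y|)\big].$$
This vanishes if $y=0$. Otherwise, splitting the range of integration at $1/W$ and $1/|y|$ gives
$$\int_0^\infty\min(1,\theta W)\min(1,\theta|y|)\frac{d\theta}{\theta^2}\le|y|\Big(2+\log\Big(1+\frac W{|y|}\Big)\Big)\le|y|(2+\log m)+\frac Wm ,$$
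where we used $\log(1+u)\le\log m+u/m$. Since $\int|y|\,dx\le1$ and $\int W\,dx\le\ell$, we obtain
$$|U_{\ell+1}(\zeta)-U_\ell(\zeta)|\le C|\zeta|^2\,\frac{\log m+\ell/m}n . \tag{6.5}$$
The same bound holds with the absolute value inside the integrals. Summing over $\ell$ shows that each $U_\ell$ converges absolutely, and justifies the uses of Fubini's theorem below.

Let $M$ be an independent Poisson variable with mean $m'$. Since $m't=n$, we have $\mathbb E\Pi_M^\pm=e^{-\Psi_\pm}$, and so
$$\mathbb EU_M(\zeta)=\Phi(\zeta).$$
The Poincaré inequality for a Poisson process $\eta$ with intensity $\Lambda$ states that $\operatorname{Var}F(\eta)\le\mathbb E\int|F(\eta+\delta_h)-F(\eta)|^2\Lambda(dh)$ for square integrable $F$ [Last and Penrose (2017), Theorem 18.7]. The variable $U_M(\zeta)$ is symmetric in $h_1,\dots,h_M$ and is square integrable by (6.5). Applying the inequality to its real and imaginary parts,
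$$\mathbb E|U_M(\zeta)-\Phi(\zeta)|^2\le m'\,\mathbb E|U_{M+1}(\zeta)-U_M(\zeta)|^2\le C|\zeta|^4\frac{m\log^2m}{n^2}\le C|\zeta|^4\frac{L^2}m . \tag{6.6}$$

*Step 3: continuation to $\zeta=1$.* We use Cauchy's formula with an exponential weight, a device due to Carleman [see Aizenberg (1993)]. Let
$$\lambda=\frac{\log m}{2t}=(1-\sigma)L,\qquad Q(\zeta)=\frac{e^{\lambda(\zeta-1)}}{\zeta-1}\Big(\frac2{1+\zeta}\Big)^3 .$$
On the strip $\sigma\le\operatorname{Re}\zeta\le t$, (6.2) gives $|\Phi(\zeta)|\le6(1+|\zeta|)^2/\sigma$. Thus $\Phi Q=O(|\zeta|^{-2})$ at infinity in the strip. By the residue theorem,
$$\Phi(1)=\frac1{2\pi}\int_{\mathbf R}(\Phi Q)(t+is)\,ds-\frac1{2\pi}\int_{\mathbf R}(\Phi Q)(\sigma+is)\,ds. \tag{6.7}$$
Since $\sigma\le\frac12$ and $\lambda(1-\sigma)\ge L-2$, the second term has modulus at most
$$C\sigma^{-1}e^{-\lambda(1-\sigma)}\le C(1+L)e^{-L}.$$

Define
$$V_\ell=\operatorname{Re}\frac1{2\pi}\int_{\mathbf R}(U_\ell Q)(t+is)\,ds .$$
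By (6.7), $|\mathbb EV_M-\Phi(1)|\le C(1+L)e^{-L}$. On the line $\operatorname{Re}\zeta=t$ we have $|\zeta|^2|Q(\zeta)|\le8e^{\lambda(t-1)}|\zeta-1|^{-2}$. Moreover $e^{\lambda t}=\sqrt m$ and $\lambda\ge L-1$. By Minkowski's inequality and (6.6), the standard deviation of $V_M$ is at most
$$CLe^{-\lambda}\int_{\mathbf R}\frac{ds}{(t-1)^2+s^2}\le\frac{CLe^{-\lambda}}\sigma\le C(1+L)^2e^{-L}.$$
Together with (6.3), this shows that $V_M$ estimates $\mathbb E\|S_n\|/n$ with root mean square error at most $Cr(m,n)$.

*Step 4: using only $m$ observations.* Let $[v]$ denote the point of $[0,1]$ nearest to $v$, and put
$$T_{m,n}=\sum_{\ell=0}^m\mathbb P(M=\ell)\,[V_\ell].$$
The target lies in $[0,1]$. Hence replacing $V_M$ by $[V_M]\mathbf 1\{M\le m\}$ increases the mean square error by at most
$$\mathbb P(M>m)\le\frac1{\sigma^2m}\le(2+L)^2e^{-2L}.$$
Averaging over $M$ gives $T_{m,n}$ and does not increase the mean square error. □

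**Proof of Theorem 1.** For the upper bound, use $(1-T_{m,n})/2$.

For the lower bound, first let a study be $h=\mathbf 1_{[0,1)}$ with probability $p$ and $h=0$ otherwise. Then $\bar e_{RCV}(n)=(1-p)/2$, and the usual bound for a Bernoulli parameter gives
$$\mathcal R(m,n)\ge c\,m^{-1/2}. \tag{6.8}$$
We may therefore assume that $m$ exceeds any fixed absolute constant.

We construct two priors on populations. As in Polyanskiy and Wu (2019), their difference is built from an analytic function with an essential singularity of the type $e^{-a/u}$. In this proof, put
$$a=2(1+L),\qquad \sigma=\frac1{1+L},\qquad t=\frac n{(1+\sigma)m}.$$
Then $t\ge\frac12$ and $n/m\le2t$. Also $at\ge\log m$, because $(1+L)^2\ge L(2+L)$.

*Step 1: the priors.* For $\operatorname{Re}u\ge0$ let
$$G(u)=\frac{u^8}{(1+u)^{10}}\,e^{-a/u},\qquad G(0)=0 .$$
Differentiation shows that, for $0\le j\le4$ and $\operatorname{Re}u\ge0$,
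$$|G^{(j)}(u)|\le\begin{cases}Ca^j|u|^{8-2j}e^{-a\operatorname{Re}(1/u)},&0<|u|\le4,\\ Ca^j|u|^{-2},&|u|\ge4.\end{cases} \tag{6.9}$$
Since $|G(u)|\le|1+u|^{-2}$, the Paley–Wiener theorem shows that $G$ is the Laplace transform of the function
$$\omega(v)=\frac1{2\pi}\int_{\mathbf R}G(is)e^{isv}\,ds,\qquad v>0 .$$
This function is real, because $G(\bar u)=\overline{G(u)}$. By (6.9), the derivatives of $s\mapsto G(is)$ of order at most three tend to zero at $s=0$, and the fourth is integrable. Four integrations by parts give
$$|\omega(v)|\le Ca^4(1+v)^{-4}.$$
Letting $u\downarrow0$ in $G$ and $G'$ gives $\int\omega(v)\,dv=\int v\,\omega(v)\,dv=0$.

Let $\pi_0(v)=24(2+v)^{-4}$, a density on $(0,\infty)$ with mean 1 and second moment 4. Put
$$\pi_\pm=\pi_0\pm\beta\omega,\qquad\beta=c_1a^{-4}.$$
For a small absolute constant $c_1$ we have $0\le\pi_\pm\le2\pi_0$. So $\pi_\pm$ are densities with mean 1 and second moment at most 8.

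Draw $v_1,\dots,v_n$ independently from $\pi_+$, or independently from $\pi_-$, and let $\Sigma=\sum_iv_i$. The population determined by $v$ chooses the site $i$ with probability $v_i/\Sigma$ and returns the study $\pm\mathbf 1_{[i,i+1)}$ with a fair sign. (Replacing $h(x)$ by $\frac12(h(x)-h(-x))$ would make the classes equally likely in every study without changing any norm.) Let $\mathbb P_\pm$ be the two resulting mixture laws of $m$ studies.

*Step 2: the targets are separated.* Let $b(v)$ be the mean absolute difference of two independent Poisson variables with mean $v/2$. Then $0\le b(v)\le v$, and by (6.1),
$$b(v)=\frac2\pi\int_0^\infty\big(1-e^{-v(1-\cos\theta)}\big)\frac{d\theta}{\theta^2}.$$
Given $v_1,\dots,v_n$, let $\nu$ be Poisson with mean $\Sigma$. The conditional mean of $\|S_\nu\|$ is $\sum_ib(v_i)$. It differs from that of $\|S_n\|$ by at most $|\Sigma-n|+\sqrt\Sigma$. Write $\Theta$ for the conditional mean of $\|S_n\|/n$, so that $\bar e_{RCV}(n)=(1-\Theta)/2$, and put $\vartheta_\pm=\int b\,\pi_\pm$. The second moment bound gives
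$$\mathbb E_\pm|\Theta-\vartheta_\pm|\le7n^{-1/2}. \tag{6.10}$$

By Fubini's theorem and $\int\omega=0$,
$$\vartheta_--\vartheta_+=\frac{4\beta}\pi\int_0^\infty G(1-\cos\theta)\,\frac{d\theta}{\theta^2}.$$
The integrand is nonnegative. For $|\theta-\pi|\le a^{-1/2}$, the number $u=1-\cos\theta$ lies in $[2-\frac1{2a},2]$, so $a/u\le a/2+1/4$. Hence
$$\vartheta_--\vartheta_+\ge c\,\beta a^{-1/2}e^{-a/2}\ge c\,(1+L)^{-9/2}e^{-L}. \tag{6.11}$$

*Step 3: the data do not distinguish the priors.* Given $v$, let $Y_1,\dots,Y_n$ be independent Poisson variables with means $v_i/t$. Unconditionally they are i.i.d. with law $q_\pm(j)=q_0(j)\pm\beta d_j$, where
$$q_0(j)=\int e^{-v/t}\frac{(v/t)^j}{j!}\,\pi_0(v)\,dv,\qquad d_j=\int e^{-v/t}\frac{(v/t)^j}{j!}\,\omega(v)\,dv .$$
The function $\pi_0$ is convex, and $e^{-s}s^j/j!$ is a density in $s$ with mean $j+1$. By Jensen's inequality,
$$q_0(j)\ge t\,\pi_0\big(t(j+1)\big)\ge c\,t^{-3}(j+1)^{-4}.$$

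The generating function of $(d_j)$ is $D(\xi)=G((1-\xi)/t)$. For $|\xi|<1$, the point $u=(1-\xi)/t$ satisfies $|u|\le2/t\le4$ and $\operatorname{Re}(1/u)\ge t/2$. By (6.9) and $at\ge\log m$, each of $|D|,|D'|,|D''|$ is at most $Ca^2t^{-6}m^{-1/2}$ in the unit disc. Parseval's identity then gives
$$\sum_{j\ge0}(j+1)^4d_j^2\le Ca^4t^{-12}/m .$$
Consequently
$$n\,\chi^2(q_\pm\,\|\,q_0)=n\beta^2\sum_j\frac{d_j^2}{q_0(j)}\le C\beta^2a^4t^{-9}\,\frac nm\le Cc_1^2 .$$
For $c_1$ small enough, the two laws of $(Y_1,\dots,Y_n)$ are therefore within total variation distance $\frac14$.

The total $\sum_iY_i$ has mean $n/t=(1+\sigma)m$ and variance at most $n(t^{-1}+8t^{-2})\le34m$. Since $L\le\frac12\log m$, for large $m$ we have
$$\mathbb P\Big(\sum_iY_i<m\Big)\le\frac{34(1+L)^2}m\le\frac18$$
under either prior. When the total is at least $m$, list each site $i$ exactly $Y_i$ times, order the list at random, keep the first $m$ entries, and attach fair signs. Given $v$ and the total, this produces $m$ independent studies from the population determined by $v$. Thus the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $\frac14+\frac18+\frac18=\frac12$.

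*Step 4: conclusion.* By Step 3, every statistic $\hat\Theta$ of $m$ studies satisfies
$$\mathbb E_+|\hat\Theta-\vartheta_+|+\mathbb E_-|\hat\Theta-\vartheta_-|\ge\tfrac12(\vartheta_--\vartheta_+).$$
With (6.10) this gives $2\mathcal R(m,n)+7n^{-1/2}\ge\frac14(\vartheta_--\vartheta_+)$. By (6.8), $7n^{-1/2}\le C\,\mathcal R(m,n)$. The lower bound now follows from (6.11). □

**Proof of Theorem 2.** For $\eta\in\{-\gamma,0,\gamma\}$ let $F(\eta)=\mathbb E\|A_n+\eta A_n'\|$. We first estimate these three numbers.

Multiply each $h_{Z_j}$, independently, by $1$ or by $\eta$ with equal probabilities. The modified functions are i.i.d. with norm at most one. The sum of $2n$ of them has the law of $S_\kappa+\eta S'_{2n-\kappa}$, where $S'$ is an independent copy of $S$ and $\kappa$ is an independent binomial$(2n,\frac12)$ variable. Its mean norm differs from $nF(\eta)$ by at most $2\mathbb E|\kappa-n|\le\sqrt{2n}$.

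Let $\hat F(\eta)$ be $2T_{m,2n}$ applied to the modified functions and averaged over the multipliers. By the Proposition, its root mean square error for $F(\eta)$ is at most $Cr(m,2n)$. By Chebyshev's inequality, with probability at least $1-\alpha$,
$$\max_\eta|\hat F(\eta)-F(\eta)|\le\delta,\qquad\text{where }\delta=C\,r(m,2n)/\sqrt\alpha. \tag{6.12}$$

For real $u,u'$, the number $\operatorname{sgn}u$ is a subgradient of the absolute value at $u$. Hence
$$|u|-|u-\gamma u'|\le\gamma u'\operatorname{sgn}u\le|u+\gamma u'|-|u|.$$
Apply this with $u=A_n(x)$ and $u'=A_n'(x)$, integrate, and use (2.1). We obtain
$$e^-:=\frac12-\frac{F(\gamma)-F(0)}{2\gamma}\ \le\ \bar e_{CSV}(n+1)\ \le\ e^+:=\frac12-\frac{F(0)-F(-\gamma)}{2\gamma}.$$
The identity $|u+\gamma u'|+|u-\gamma u'|=2\max(|u|,\gamma|u'|)$ shows that $e^+-e^-=\tau_\gamma(n)$.

Define $\hat e^\pm$ by substituting $\hat F$ for $F$, and put
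$$I_{CSV}=\Big[\hat e^--\frac\delta\gamma,\ \hat e^++\frac\delta\gamma\Big],\qquad I_{opt}=\Big[\frac{1-\hat F(0)-\delta}2,\ \hat e^++\frac\delta\gamma\Big].$$
On the event (6.12) we have $|\hat e^\pm-e^\pm|\le\delta/\gamma$. So $I_{CSV}$ contains $[e^-,e^+]$ and has length at most $\tau_\gamma(n)+4\delta/\gamma$. Likewise $I_{opt}$ contains $[\bar e_{RCV}(n),e^+]$, which contains $e_{opt}$ by (2.2). Its length is at most $\Delta(n)+\tau_\gamma(n)+3\delta/\gamma$. □

**Proof of Theorem 3.** By (2.2), a solution of task (a) also solves task (b). It is enough to prove the upper bound for (a) and the lower bound for (b). Taking $c_0$ small forces $\varepsilon$ to be small and $N$ to be large.

*Upper bound.* Let $m=\lceil48N\log(1/\varepsilon)/\log N\rceil$. For small $c_0$ we have $\sqrt N\le m\le N$. Thus $L(m,2N)\ge6\log(1/\varepsilon)$, and $r(m,2N)\le C\varepsilon^3$. Apply Theorem 2 with $n=N$, $\gamma=\varepsilon$ and $\alpha=0.05$. With probability at least $0.95$, the interval $I_{CSV}$ contains $\bar e_{CSV}(N+1)$ and has length at most $\varepsilon+C\varepsilon^2\le2\varepsilon$. Its midpoint solves (a).

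*Lower bound.* We use the following consequence of Theorem 2 of Wu and Yang (2019). Let $1/k\le\varepsilon'\le1/4$. Suppose that, for every distribution on $\mathbf N$ whose nonzero masses are at least $1/k$, an integer-valued estimator from $m$ draws misses the support size by $\varepsilon'k$ or more with probability at most $0.1$. Then
$$m\ge c\,\frac k{\log k}\log^2\frac1{\varepsilon'} .$$

Let $k=\lfloor N/(32\log(2/\varepsilon))\rfloor$; for small $c_0$ we have $\varepsilon k\ge1$. Take Example 1 with $K=2k$ and $g\equiv1$. Let study $z$ have probability $w_z$, where each $w_z$ is either zero or at least $1/k$. If $s(w)$ is the support size, then
$$e_{opt}=\frac12\sum_z\min(1/K,w_z)=\frac{s(w)}{4k}. \tag{6.13}$$

We check that this population satisfies the conditions in (b). A strip with $w_z=0$ has $A_N=A_N'=\mu=\frac12$, and contributes to neither $\Delta(N)$ nor $\tau_\varepsilon(N)$. On any other strip $Kw_z\ge2$. Call such a strip *deficient* if $\nu_z<\frac34Nw_z$. By Chernoff's bound this has probability at most $e^{-Nw_z/32}\le\varepsilon/2$. On a strip that is not deficient, (4.1) gives $A_N\le-Kw_z/8$.

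By (2.3), $\Delta(N)=\mathbb E\int(A_N-\mu)\mathbf 1\{A_N>0\}$. On $E_z$, which has area $1/K$, we have $A_N-\mu\le Kw_z/2$. Therefore $\Delta(N)\le\varepsilon/4$.

Next, $A_N'$ is independent of $A_N$, and $\mathbb E|A_N'|\le Kw_z$ on a strip with $w_z>0$. So deficient strips contribute at most $\varepsilon/2$ to $\tau_\varepsilon(N)$. On the remaining strips with $w_z>0$ we have $|A_N|/\varepsilon\ge Kw_z\ge2$, provided $\varepsilon\le\frac18$. Also $|A'_N|\le\frac12\max(1,K\nu_z'/N)$, where $\nu_z'$ is the count in the second batch. The integrand there is at most $\frac K{2N}(\nu_z'-2Nw_z)_+$, and
$$\mathbb E(\nu_z'-2Nw_z)_+\le\mathbb E\,2^{\nu_z'-2Nw_z}\le e^{-(2\log2-1)Nw_z}\le\varepsilon/2 .$$
There are at most $k\le N$ such strips, so they contribute at most $\varepsilon/4$. Hence $\tau_\varepsilon(N)\le\varepsilon$.

Suppose now that (b) can be accomplished with $m$ studies. Given $m$ draws from a distribution on $\mathbf N$ with nonzero masses at least $1/k$, assign distinct random labels in $\{1,\dots,K\}$ to the observed symbols. This is equivalent to relabelling the whole support by a uniformly random injection. Treat the labels as studies and multiply the estimate of $e_{opt}$ by $4k$. By (6.13), the result is within $8\varepsilon k$ of the support size with probability at least $0.95$.

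To remove the randomization, take a median over the labellings. By Markov's inequality, this median is within $8\varepsilon k$ with probability at least $0.9$. After rounding to an integer, the error on that event is less than $9\varepsilon k$. The result of Wu and Yang gives
$$m\ge c\,\frac k{\log k}\log^2\frac1{9\varepsilon}\ge c\,\frac{N\log(1/\varepsilon)}{\log N}.\qquad\square$$

**Proof of Theorem 4.** Take Example 1 with $Z$ uniform, $K>m$ and $g\ge m/K$. By (4.1), the rule trained on any nonempty collection of at most $m$ studies predicts class 2 on exactly the strips of those studies. This rule does not depend on $g$. Its error on a given study does not depend on $g$ either, because the rule is a function of $x_1$ alone. So all these populations have the same history for each realization of the studies.

(i) Here $e_{opt}=\frac12\int_0^1\min(1,g)$. Let $g$ equal $m/K$ on $[0,u)$ and be constant on $[u,1]$. Then $e_{opt}=\frac12(1-u+um/K)$. As $u$ ranges over $[0,1)$, this takes every value in $(m/(2K),\frac12]$. Choose $K>m/(2\delta)$.

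(ii) Take $K=2m$ and the densities $g_0,g_1$ of Example 1. With $\nu$ binomial$(n,\frac1{2m})$,
$$\bar e_{RCV}(n)=\frac12\int_0^1\mathbb E\min\{1,\ 2m\,g(x_2)\nu/n\}\,dx_2 .$$
For $m\le n\le2m$, the minima for $g_0$ and $g_1$ differ only when $\nu=1$ and $x_2\le\frac12$. The two values of $\bar e_{RCV}(n)$ therefore differ by
$$\frac14\Big(1-\frac mn\Big)\frac n{2m}\Big(1-\frac1{2m}\Big)^{n-1}\ge\frac{n-m}{8\,e\,m}.$$
The statistic $T$ has the same law in both populations, so its mean error in one of them is at least half this amount.

(iii) In both of these populations, (4.1) gives $\mathbb E\|A_N-\mu\|\le\frac12\sqrt{2m/N}\le\varepsilon/2$. By (2.4), both satisfy the conditions in task (b). Their optimal rates differ by $\frac18>4\varepsilon$. No statistic with the same law in both can be within $2\varepsilon$ of each with probability $0.95$. □

**Proof of the Corollary.** Let $\mathcal V$ be the closed linear span, in the uniform norm on the simplex, of the functions $s\mapsto|\langle u,s\rangle|$ with $u\in\mathbf R^J$. On the simplex every affine function is linear. Hence $\mathcal V$ contains $|\langle u,s\rangle-b|$ for all $u$ and $b$. By piecewise linear approximation it contains $e^{\langle u,s\rangle}$. By the Stone–Weierstrass theorem it contains $H$.

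Given $\delta>0$, choose a finite sum $\sum_ia_i|\langle u_i,s\rangle|$ within $\delta$ of $H$, with $\|u_i\|_\infty\le1$. Put
$$h_z^{(i)}=\sum_{k=1}^Ju_i(k)\,p_z(k)f_z(\cdot|k),$$
so that $\|h_z^{(i)}\|\le1$. Integrating against the marginal density of the pooled studies gives
$$\Big|e^H_{RCV}(n)-\sum_i\frac{a_i}n\Big\|\sum_{j\le n}h^{(i)}_{Z_j}\Big\|\Big|\le\delta .$$
Applying the Proposition to each $i$ yields an estimator of $\bar e^H_{RCV}(n)$ with mean error at most $\delta+Cr(m,n)\sum_i|a_i|$ in every population. Let $m\to\infty$ and then $\delta\to0$. □
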